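# Speed Limits for Distributed Power Control under Time-Varying Channels and QoS Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Foschini–Miljanic (FM) power control dynamics incur no regret against fixed transmit powers, however the network varies. We determine how far this guarantee can be strengthened to one about the moving optimum. We consider networks of any size and topology, without power caps, that are feasible at every instant with noise rise at most $M$ and whose log-parameters drift at total speed at most $v$. For the discrete-time FM iteration we find the exact worst-case threshold: below it, powers stay within a network-independent factor of the optimum, and above it they can grow exponentially. For the continuous-time dynamics the critical speed is $(\kappa^2+o(1))/M^2$ as $M\to\infty$, with an explicit constant $\kappa^2\approx2.50$. In our continuous-time examples every power diverges while every user's regret tends to $-\infty$. We also find the exact best SINR guarantee of deterministic policies in which information travels at most one interference hop per frame. Such policies can meet all targets up to speed $(\kappa_0^2+o(1))/M^2$, with $\kappa_0^2\approx0.96$. Beyond this speed they cannot guarantee to do so, even with unlimited power.**

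## I. Introduction

A wireless link must transmit strongly enough to reach its signal to interference-plus-noise ratio (SINR) target, and in doing so it makes its neighbors' targets harder to reach. For static networks, the work of Zander [1], Foschini and Miljanic [2] and Yates [3] shows that local feedback resolves this conflict. In particular, the FM algorithm converges to the least feasible power vector whenever one exists.

In practice, channels and quality of service (QoS) requirements move while the algorithm runs. Holliday et al. [4] studied ergodic channels. Stiakogiannakis, Mertikopoulos and Touati [5] allowed arbitrary variation and proved that FM has no regret against any fixed power. They associate the divergence of powers with infeasibility, and they suggest that a regret bound uniform over benchmark powers would signify feasibility. One may therefore hope for more in a network that is always feasible: that FM stays close to the instantaneous optimum, or at least that some distributed policy meets the targets.

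Other work addresses related questions. There are stability results for FM-type algorithms with delays and time-varying parameters [6, 7], an exact robustness test for time-invariant uncertainty [8], and sufficient conditions in terms of the joint spectral radius [9]. Cheng and Lau [10] ask how fast channels may change before tracking fails, and bound the tracking error of a gradient scheme under Markov fading and a common contraction hypothesis. It is well known that switching among stable positive systems can destroy stability [11], and that sufficiently slow variation preserves it [12, 13]. In our setting, that classical frozen-time method shows that a speed of order $M^{-2}$ is sufficient. We know of no earlier sharp threshold for this problem, nor of a speed limit that applies to all distributed policies.

In this paper we obtain both, in the worst case over network sizes and topologies. We measure load by the noise rise $M$ at the optimum, also called rise over thermal. Theorem 1 gives the exact stability threshold of discrete-time FM. It also gives the sharp large-$M$ threshold of continuous-time FM, with or without a feedback delay. Theorem 2 gives the exact minimax SINR of deterministic local policies.

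Both positive results come from one inequality that averages the frozen-time constraint over all places at which a product of matrices can be frozen. The matching examples are waves on directed rings. The impossibility proof uses indistinguishability of local views, a standard idea in distributed computing [14, 15].

### Paper Outline

Section II sets up the model and the two series that give the thresholds. Section III contains the results and their proofs. Section IV evaluates the thresholds at two drift rates.

## II. System Model and Problem Formulation

Consider finitely many links with powers $p_k$, gains $g_{kj}(t)$ from transmitter $j$ to receiver $k$, noise levels $\sigma_k^2(t)>0$ and SINR targets $\gamma_k^*(t)>0$. Put

$$w_k=\frac{\gamma_k^*\sigma_k^2}{g_{kk}},\qquad C_{kj}=\frac{g_{kj}}{\sigma_k^2}\ \ (j\ne k),\qquad C_{kk}=0,\qquad W=\operatorname{diag}(w).$$

The *noise rise* and the *power demand* are the vectors

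$$z=\mathbf 1+Cp,\qquad q=Wz,\tag{1}$$

and the achieved SINR satisfies $\gamma_k/\gamma_k^*=p_k/q_k$. Inequalities between vectors or matrices are entrywise.

The targets are feasible at time $t$ exactly when $F=WC$ has spectral radius $\rho(F(t))<1$. The least feasible power vector is then $p^*=Wz^*$, where

$$z^*(t)=\sum_{n\ge0}\big(C(t)W(t)\big)^n\mathbf 1.\tag{2}$$

Fix $M>1$ and $a,b\ge0$ with $v:=a+b>0$. The class $\mathcal N(M;a,b)$ consists of all networks, of any size, such that for all $s,t\ge0$,

$$w(t)\le e^{a|t-s|}w(s),\qquad C(t)\le e^{b|t-s|}C(s),\qquad z^*(t)\le M\mathbf 1.\tag{3}$$

We extend $w$ and $C$ to $t<0$ by their values at $0$. Every pair $(w,C)$ is realized with $g_{kk}=\sigma_k^2=1$. So an example with $b=0$ needs only varying QoS requirements, and an example with $a=0$ needs only varying cross gains.

The FM dynamics and their discrete-time version are

$$\dot p=q-p,\tag{FM}$$

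$$p(t+1)=q(t).\tag{FMd}$$

Both are *averaging schemes*, meaning that

$$p(t)=\mathbb E\,q(t-S)\quad(t\ge0),\qquad q(t):=p(0)>0\quad(t<0),\tag{4}$$

for a random age $S>0$ with $\mathbb Ee^{\theta S}<\infty$ for some $\theta>0$. The scheme itself is deterministic. We write $\mu=\mathbb ES$. A unit exponential $S$ gives (FM), and $S\equiv1$ gives (FMd), both with $\mu=1$. Adding a constant to $S$ models a feedback delay.

Let $\zeta=\max\{1,\max_kp_k(0)/w_k(0)\}$. A scheme is *uniformly stable* on $\mathcal N(M;a,b)$ if

$$p(t)\le B\zeta\,p^*(t)\qquad(t\ge0)$$

throughout the class, with $B$ depending only on $M,a,b$ and the law of $S$. It *diverges* on a network if $\limsup_{t\to\infty}t^{-1}\log p_k(t)>0$ for every link and every initial condition.

For $s\in\mathbb R$ and $x,\tau>0$, define

$$c_n(s)=\sum_{j=1}^n\big(b|j-1-s|+a|j-s|\big),$$

$$H(x,\tau)=\sup_s\sum_{n\ge0}x^ne^{-\tau c_n(s)},\qquad H_0(x)=\sup_s\sum_{n\ge0}x^ne^{-c_n(0)-c_n(s)}.\tag{5}$$

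With $J(u,r)=\int_0^u|y-r|\,dy$, let

$$\kappa=\max_{r\ge0}\int_0^\infty e^{-J(u,r)}du\approx1.581,\qquad \kappa_0=\max_{r\ge0}\int_0^\infty e^{-u^2/2-J(u,r)}du\approx0.981.$$

**Lemma 1.** *(a) $H$ and $H_0$ are finite and continuous in $x$. The suprema in (5) may be restricted to integers $s=m\ge0$.*

*(b) Fix $\tau$ and let $v\to0$, with any split $v=a+b$. Then $\sqrt v\,H_0(1)\to\kappa_0$, and $\sqrt{v\tau}\,H(x,\tau)\to\kappa$ whenever $\log x=o(\sqrt v)$. For each $\kappa'<\kappa$ and all small $v$, there are integers $0\le m\le L=O(v^{-1/2})$ with*

$$\sqrt{v\tau}\sum_{n=0}^Le^{-\tau c_n(m)}>\kappa'.$$

*Proof:* Pairing $j$ with $n+1-j$ and using the triangle inequality gives

$$c_n(s)\ge v\lfloor n^2/4\rfloor.\tag{6}$$

Hence the series converge uniformly in $s$ and locally uniformly in $x$. They are nondecreasing in $s$ for $s\le0$, and convex between consecutive integers. This proves (a).

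Put $\Delta=\sqrt{v\tau}$. Then $|\tau c_n(s)-J(n\Delta,s\Delta)|\le n\Delta^2$, and $J(u,r)\ge u^2/4$. If $s\Delta\to r\in[0,\infty]$, dominated convergence gives

$$\Delta\sum_nx^ne^{-\tau c_n(s)}\to\int_0^\infty e^{-J(u,r)}du,$$

where the limit is $0$ for $r=\infty$. By compactness of $[0,\infty]$, the suprema converge too. The same argument applies to $H_0$. For the last claim, let $m\Delta$ tend to a maximizing $r$ and truncate at $L=\lceil U/\Delta\rceil$, with $U>r$ a large constant. ■

## III. Power Control and Speed Limits

We first treat averaging schemes and then general local policies. Both analyses use the following inequality.

**Lemma 2.** *Let $1\le L\le N$ and $N'=N-L+1$. Suppose that $Z_0,\dots,Z_N>0$ and real numbers $\varepsilon_{i,n}$ satisfy*

$$\sum_{n=0}^Le^{-\varepsilon_{i,n}}Z_{i+n}\le MZ_i\qquad(0\le i<N').\tag{7}$$

*Then $y=\min_{0\le l<L}(Z_{N'+l}/Z_l)^{1/N'}$ satisfies*

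$$\sum_{n=0}^Ly^n\exp\Big(-\frac1{N'}\sum_{i<N'}\varepsilon_{i,n}\Big)\le M.$$

*Proof:* Divide (7) by $Z_i$ and average over $i$. For each $n$, apply the arithmetic–geometric mean inequality together with

$$\prod_{i<N'}\frac{Z_{i+n}}{Z_i}=\prod_{l<n}\frac{Z_{N'+l}}{Z_l}\ge y^{nN'}.\qquad■$$

### A. The Foschini–Miljanic dynamics

**Theorem 1.**

*(i) If $M<H(1,1)$, then (FMd) is uniformly stable on $\mathcal N(M;a,b)$. If $M>H(1,1)$, it diverges on a periodic network in this class.*

*(ii) Fix an averaging scheme, such as (FM), and $\epsilon\in(0,1)$. For all sufficiently large $M$, the scheme is uniformly stable on $\mathcal N(M;a,b)$ if*

$$v\le(1-\epsilon)\frac{\kappa^2}{\mu M^2},$$

*and it diverges on a periodic network in this class if*

$$v\ge(1+\epsilon)\frac{\kappa^2}{\mu M^2}.$$

*In both parts, the divergent network can be chosen with $\sup_t\rho(F(t))$ arbitrarily small.*

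*Proof:* We expand the trajectory as a series, bound its terms, and then construct a network on which the bound is tight.

**Step 1: Expansion.** Put $z(t)=W(0)^{-1}p(0)$ for $t<0$. Then (4) becomes

$$z(t)=\mathbf 1+\mathbb E\big[C(t)W(t-S)z(t-S)\big]\qquad(t\ge0).\tag{8}$$

Fix $k$ and $t\ge0$. Let $S_1,S_2,\dots$ be independent copies of $S$, and set

$$T_j=S_1+\dots+S_j,\qquad t_j=t-T_j,$$

$$A_j=C(t_{j-1})W(t_j),\qquad Z_i=(A_1\cdots A_i\mathbf 1)_k.$$

Thus $Z_0=1$. By (3), $A_j\mathbf 1\le Me^{aS_j}\mathbf 1$, so

$$Z_j\le Me^{aS_j}Z_{j-1}.\tag{9}$$

Iterating (8), and stopping whenever the time becomes negative, gives

$$z_k(t)\le\zeta\sum_{N\ge0}\mathbb EZ_N.\tag{10}$$

Indeed, the remainder after $N$ iterations is at most $M^Ne^{at}\,\mathbb P(T_N\le t)\sup_{s\le t}\|z(s)\|_\infty$. This tends to zero because $\mathbb P(T_N\le t)\le e^{\theta t}(\mathbb Ee^{-\theta S})^N$, and $\mathbb Ee^{-\theta S}<1/M$ for large $\theta$. The same estimate shows that (8) has a unique locally bounded solution.

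**Step 2: Stability.** We claim that uniform stability holds if there are $\tau>0$ and integers $L\ge1$ and $0\le m\le L$ with

$$M<\sum_{n=0}^Le^{-\tau c_n(m)},\qquad \mathbb Ee^{vLS}\le e^{vL\tau},\qquad G:=\mathbb Ee^{v(L+1)S}<\infty.\tag{11}$$

Define $\delta>0$ by $\sum_{n\le L}e^{-\delta n-\tau c_n(m)}=M$. Fix $N\ge L$ and an outcome with $Z_N>0$. By (9), all of $Z_0,\dots,Z_N$ are positive.

For $i<N'$ and $n\le L$, freezing the network at time $t_{i+m}$ gives

$$A_{i+1}\cdots A_{i+n}\le e^{\varepsilon_{i,n}}\big(C(t_{i+m})W(t_{i+m})\big)^n,$$

where

$$\varepsilon_{i,n}=\sum_{j=1}^n\big(b|t_{i+j-1}-t_{i+m}|+a|t_{i+j}-t_{i+m}|\big).$$

It follows from (2) and (3) that $\sum_{n\le L}e^{-\varepsilon_{i,n}}A_{i+1}\cdots A_{i+n}\mathbf 1\le M\mathbf 1$. Multiplying by row $k$ of $A_1\cdots A_i$ yields (7).

Each increment $S_l$ occurs at most $|j-m|$ times in $\sum_{i<N'}|t_{i+j}-t_{i+m}|$. Hence $\sum_{i<N'}\varepsilon_{i,n}\le c_n(m)T_N$, and Lemma 2 gives

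$$\sum_{n=0}^Ly^ne^{-c_n(m)T_N/N'}\le M.$$

Since $c_n(m)\le vLn$, the left side is at least

$$\sum_{n=0}^L\Big(ye^{-vL(T_N/N'-\tau)_+}\Big)^ne^{-\tau c_n(m)}.$$

By the definition of $\delta$, we conclude that

$$y^{N'}\le e^{-\delta N'}\big(1+e^{vL(T_N-\tau N')}\big).$$

For the index $l$ attaining the minimum in Lemma 2, we have $Z_N=y^{N'}Z_l\cdot Z_N/Z_{N'+l}$. Apply (9) to the $L-1$ indices in

$$I_l=\{1,\dots,l\}\cup\{N'+l+1,\dots,N\}.$$

Summing over the possible values of $l$ gives, for every outcome,

$$Z_N\le M^{L-1}e^{-\delta N'}\big(1+e^{vL(T_N-\tau N')}\big)\sum_{l<L}\exp\Big(a\sum_{j\in I_l}S_j\Big).$$

Exactly $N'$ of the indices $1,\dots,N$ lie outside $I_l$. Independence and (11) therefore give

$$\mathbb EZ_N\le2L(MG)^{L-1}e^{-\delta N'}.$$

For $N<L$, (9) gives $\mathbb EZ_N\le(MG)^N$. By (10), $z(t)\le B'\zeta\mathbf 1$ at all times, with $B'\ge1$ independent of the network. Finally,

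$$p_k(t)=\mathbb E[w_k(t-S)z_k(t-S)]\le GB'\zeta\,w_k(t)\le GB'\zeta\,p_k^*(t),$$

which proves the claim.

In (i), condition (11) holds with $\tau=1$ by Lemma 1(a). In (ii), choose $\tau>\mu$ and $\kappa'<\kappa$ with $\kappa'^2/\tau>(1-\epsilon)\kappa^2/\mu$. As $M\to\infty$ we have $v\to0$, so Lemma 1(b) gives the first condition of (11) with $v(L+1)\to0$. The other two conditions hold because $\mathbb Ee^{\theta S}\le e^{\theta\tau}$ for all small $\theta\ge0$. Both stability statements follow.

**Step 3: A travelling wave.** Suppose that $H(x,\mu)<M$. Take $K=8L$ links indexed modulo $K$, where $L$ is now a new large integer. Let $\|\cdot\|$ denote distance to $K\mathbb Z$, and set

$$w_k(t)=e^{-a\mu\|t/\mu-k\|},\qquad C_{k,k-1}(t)=x\,e^{-b\mu\|t/\mu-k\|},\tag{12}$$

with all other cross gains zero. This network is periodic and satisfies the drift bounds in (3). Pairing antipodal links shows that $\rho(F(t))=xe^{-v\mu K/4}$, which tends to zero as $L\to\infty$.

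To bound the noise rise, choose $s\equiv k-t/\mu\pmod K$ with $|s|\le4L$. Then $z_k^*(t)=\sum_nu_n$, where

$$u_n=x^n\exp\Big(-\mu\sum_{j=1}^n\big(b\|j-1-s\|+a\|j-s\|\big)\Big).$$

The pairing argument for (6) applies to any $L$ consecutive indices. Thus $u_{n+L}\le\eta u_n$, with $\eta=x^Le^{-\mu v\lfloor L^2/4\rfloor}$.

Let $0\le j\le L$. If $|s|\le2L$, then $\|j-s\|=|j-s|$. Otherwise $\|j-s\|\ge2L-j\ge j$. In both cases $\sum_{n<L}u_n\le H(x,\mu)$. For all large $L$ it follows that

$$z_k^*(t)\le\frac{H(x,\mu)}{1-\eta}\le M,$$

so (12) belongs to $\mathcal N(M;a,b)$.

**Step 4: Growth along the wave.** Suppose there are an integer $n\ge1$ and numbers $0\le R\le R'$ and $\alpha>0$ such that, whenever $|\xi|\le R$,

$$\mathbb P\Big(\max_{0\le j\le n}|\xi+j\mu-T_j|\le R',\ \ |\xi+n\mu-T_n|\le R\Big)\ge\alpha.\tag{13}$$

For integers $l\ge R'/\mu$, put $Y_l=\inf_{|\xi|\le R}z_l(l\mu+\xi)\ge1$, with the link index taken modulo $K$.

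Iterate (8) $n$ times, starting from link $l+n$ at time $(l+n)\mu+\xi$, and keep only the event in (13). On this event all times are nonnegative, and each iteration contributes a factor of at least $xe^{-vR'}$. Hence

$$Y_{l+n}\ge\lambda Y_l,\qquad\lambda=\alpha x^ne^{-vnR'}.$$

Since $z_l\le1+xp_{l-1}$, the condition $\lambda>1$ makes every power grow exponentially along an arithmetic progression of times.

For (i), take $n=\alpha=1$ and $R=R'=0$. By continuity there is $x>1$ with $H(x,1)<M$, and then $\lambda=x>1$.

For (ii), decreasing $a$ and $b$ only shrinks the class, so we may assume $v=(1+\epsilon)\kappa^2/(\mu M^2)$. Let $\nu^2=\operatorname{Var}S$ and take

$$n=\lceil v^{-2/3}\rceil,\qquad R=\nu\sqrt n,\qquad R'=4R,\qquad \log x=2/n+vR'.$$

Suppose $\nu>0$ and $M$ is large. By the central limit theorem, $T_n-n\mu$ lies in each of $[0,R]$ and $[-R,0]$ with probability at least $1/3$. By Kolmogorov's inequality, $\max_{j\le n}|T_j-j\mu|>3R$ has probability at most $1/9$. Choosing the interval according to the sign of $\xi$ gives (13) with $\alpha=1/5$. If $\nu=0$, this is trivially true.

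Thus $\lambda=e^2/5>1$. Moreover $\log x=O(v^{2/3})=o(\sqrt v)$, so Lemma 1(b) gives $H(x,\mu)/M\to(1+\epsilon)^{-1/2}<1$. Step 3 applies and the proof is complete. ■

*Remark 1.* At the speed $v=(1+\epsilon)\kappa^2/(\mu M^2)$, Step 3 needs only $L=O_\epsilon(M)$. If a small spectral radius is not required, divergence therefore occurs with $O_\epsilon(M)$ links whose parameters fluctuate by a factor $1+O_\epsilon(1/M)$.

The regret criterion does not detect this failure. The loss used in [5] is $\ell_k(u;t)=u-q_k(t)\log u$, and the regret against a fixed power $u$ is

$$\operatorname{Reg}_k(u;t)=\int_0^t[\ell_k(p_k(s);s)-\ell_k(u;s)]\,ds.$$

**Corollary 1.** *Run (FM) on one of the divergent networks constructed for it above. Then, for every link, $p_k(t)\to\infty$ and $\sup_{u>0}\operatorname{Reg}_k(u;t)\to-\infty$, both exponentially fast.*

*Proof:* Drop the index $k$. Since $\dot p\ge-p$, the growth found in Step 4 extends to all large times.

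Let $D(p,u)=p\log(p/u)-p+u$. Substituting $q=p+\dot p$ gives

$$\operatorname{Reg}(u;t)=D(p(0),u)-D(p(t),u)-\int_0^tD(p(s),u)\,ds.$$

Take $t\ge5$ with $p(t)\ge p(0)$. The first two terms sum to at most $0$ if $u\le p(0)$, and to at most $u$ otherwise. Also,

$$D(p,u)\ge(\sqrt p-\sqrt u)^2\ge\max\{u/2-p,\ p/2-u\}.$$

Use the first of these two lower bounds on $[0,4]$, the second on $[t-1,t]$, and $D\ge0$ elsewhere. For every $u$, this gives

$$\operatorname{Reg}(u;t)\le\int_0^4p(s)\,ds-\frac12\int_{t-1}^tp(s)\,ds.\qquad■$$

### B. General local policies

We now ask what SINR any distributed algorithm can guarantee. Powers are chosen at frames $t=0,1,\dots$. Fix a digraph $\mathcal G$, and consider networks in which $C_{kj}>0$ only if $j\to k$ is an arc. Let $d(j,k)$ be the directed distance from $j$ to $k$.

The *data* of link $j$ are $w_j$ and row $j$ of $C$. The *view* of link $k$ at frame $t$ consists of the data of each link $j$ at all times up to $t-1-d(j,k)$. By our convention for negative times, it includes the initial data of all upstream links.

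A *local policy* chooses $p_k(t)\ge0$ as a deterministic function of this view. It may depend on $k,t,\mathcal G,M,a$ and $b$. By induction on $t$, this covers every deterministic algorithm driven by SINR feedback from earlier frames, even one that also sends arbitrary messages along one arc per frame.

**Theorem 2.** *Let $x>0$.*

*(i) If $M<H_0(x)$, then on every digraph there is a local policy such that*

$$\gamma_k(t)\ge\gamma_k^*(t)/x,\qquad p_k(t)\le B\,p_k^*(t)$$

*for all links, all frames and all networks of $\mathcal N(M;a,b)$ on that digraph. The constant $B$ depends only on $M,a,b,x$.*

*(ii) If $M>H_0(x)$, there are a digraph and an integer $Q$ with the following property. For every local policy, some network of $\mathcal N(M;a,b)$ on that digraph has $\min_k\gamma_k(t)/\gamma_k^*(t)<1/x$ at all frames $t=Q,3Q,5Q,\dots$. No bound on power is assumed.*

*Proof of (i):* Each link will provide for the largest demand compatible with its view. Fix a frame $t$. For admissible networks on $\mathcal G$, write $\omega\sim_k\omega'$ if link $k$ has the same view in both. Define $P^{(0)}=0$ and

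$$P_k^{(N+1)}(\omega)=\frac1x\sup_{\omega'\sim_k\omega}w_k^{\omega'}(t)\Big(1+\sum_jC_{kj}^{\omega'}(t)P_j^{(N)}(\omega')\Big).\tag{14}$$

These quantities increase with $N$ and depend only on the view of $k$. If they are bounded, their limit is a local policy, and taking $\omega'=\omega$ shows that it satisfies $p_k\ge q_k/x$. It remains to bound them.

A *labeling* assigns an admissible network to every backward walk $k=k_0\leftarrow k_1\leftarrow\dots\leftarrow k_n$, subject to the following rule. If $\omega_i$ is the label of the prefix ending at step $i$, then $\omega_0\sim_k\omega$ and $\omega_i\sim_{k_i}\omega_{i-1}$. For a labeling, put

$$Z_n=\sum_{k_1,\dots,k_n}\ \prod_{i=1}^nC^{\omega_{i-1}}_{k_{i-1}k_i}(t)\,w^{\omega_i}_{k_i}(t).$$

Labels on different branches can be chosen independently. Induction in (14) therefore gives

$$P_k^{(N)}(\omega)=\sup_{\text{labelings}}\ \frac{w_k^{\omega_0}(t)}x\sum_{n<N}x^{-n}Z_n.\tag{15}$$

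Along a walk, let $1\le r\le j$. Since $d(k_j,k_r)\le j-r$, the view of $k_r$ contains the data of $k_j$ at time $t-j$. These data therefore agree in $\omega_0,\dots,\omega_j$. For any integer $m\ge0$, the drift bounds now give

$$w_{k_j}^{\omega_j}(t)\le e^{a(j+|j-m|)}\,w_{k_j}^{\omega_0}(t-m),$$

$$C_{k_jk_{j+1}}^{\omega_j}(t)\le e^{b(j+|j-m|)}\,C_{k_jk_{j+1}}^{\omega_0}(t-m).$$

Multiplying along walks and summing, we obtain

$$e^{-c_n(0)-c_n(m)}Z_n\le\Big[\big(C^{\omega_0}(t-m)W^{\omega_0}(t-m)\big)^n\mathbf 1\Big]_k.$$

The right sides sum over $n$ to at most $M$. The same argument applies to the continuations of any prefix of length $i$, with its label in place of $\omega_0$. Weighting by that prefix and summing over prefixes gives

$$\sum_{n\ge0}e^{-c_n(0)-c_n(m)}Z_{i+n}\le MZ_i\qquad(i\ge0).\tag{16}$$

By Lemma 1(a), choose $0<y_0<x$ and integers $L\ge1$ and $0\le m\le L$ such that

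$$\sum_{n\le L}y_0^ne^{-c_n(0)-c_n(m)}>M.$$

The term $n=1$ of (16) gives $Z_{i+1}\le\Gamma Z_i$, where $\Gamma=Me^{c_1(0)+c_1(m)}$. If $N\ge L$ and $Z_N>0$, Lemma 2 gives $y\le y_0$. As in Step 2 above,

$$Z_N\le\Gamma^{L-1}y_0^{N-L+1}.$$

Thus $\sum_nx^{-n}Z_n$ is bounded in terms of $M,a,b,x$ alone. The view of $k$ contains $w_k(t-1)$, so $w_k^{\omega_0}(t)\le e^{2a}w_k^\omega(t)\le e^{2a}p_k^*(t)$. Substituting in (15) proves (i).

*Proof of (ii):* Let $Q=4L$, with $L$ large. Arrange $Q$ layers of $Q$ links in a cycle, with an arc from every link to every link of the next layer.

For each link $k$, define a network $\omega^k$ on $[0,2Q]$. A link $j$ at distance $d=d(j,k)\in\{0,\dots,Q\}$ has

$$w_j=e^{-ah_d},\qquad C_{jl}=\frac xQ\,e^{-bh_d}\quad(l\to j),$$

where

$$h_d(t)=\min\{Q,\ d+|Q-d-t|\}.\tag{17}$$

The drift bounds hold. Moreover $h_d\ge d$, $h_d(0)=h_d(2Q)=Q$, and

$$h_d(t)=Q-t\qquad(0\le t\le Q-d).\tag{18}$$

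*These networks are admissible.* The row sums of $(CW)^Q$ are at most $x^Qe^{-vQ(Q-1)/2}$, which is less than $1$ for large $L$. So $z^*(t)$ is finite. Fix $t$, write $z_d$ for its common value on links at distance $d$, and let $\bar z=\max_dz_d$. There are three cases.

- Let $d<Q-L$. Then $z_d=\sum_{n<L}u_n+u_Lz_{d+L}$, where
$$u_n=x^n\exp\Big(-\sum_{i=1}^n(bh_{d+i-1}+ah_{d+i})\Big).$$
Put $s=Q-d-t$ and let $0\le i\le L$. If $|s|\le2L$, then $h_{d+i}\ge i+|i-s|$. Otherwise $h_{d+i}\ge2i$. In both cases $\sum_{n<L}u_n\le H_0(x)$, so $z_d\le H_0(x)+x^Le^{-c_L(0)}\bar z$.
- Let $Q-L\le d<Q$. The link and all its interferers, except possibly $k$, have $h\ge3L$. Hence $z_d\le1+x(e^{-3vL}+1/Q)\bar z$.
- Let $d=Q$. The link has the same interferers as $k$, and $h_Q\ge h_0$. Hence $z_Q\le z_0$.

It follows that $\bar z\le H_0(x)+o(1)\bar z$ as $L\to\infty$, uniformly in $t$. Thus $\bar z\le M$ for large $L$.

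*One of these networks defeats the policy.* Let $\hat p_l$ be the power that link $l$ chooses at frame $Q$ in $\omega^l$. If $l=k$ or $l\to k$, then for every $j$,

$$Q-1-d(j,l)\le Q-d(j,k).$$

In $\omega^k$, link $l$ therefore sees only the common initial data and the common profile (18). Its view is the same as in $\omega^l$, so it chooses $\hat p_l$.

Let $k$ minimize $\hat p_k$. In $\omega^k$ we have $h_0(Q)=0$, and so

$$q_k(Q)=1+\frac xQ\sum_{l\to k}\hat p_l>x\,\hat p_k=x\,p_k(Q).$$

This is the required failure. At time $2Q$ all parameters have returned to their initial values. Holding the past fixed, we repeat the argument on each later interval of length $2Q$. ■

The function $H_0$ is convex, tends to $1$ as $x\to0$, and exceeds $1$ for $x>0$. Hence $H_0(x)=M$ has a unique root $x_M$. By Theorem 2, the supremal fraction of the target SINR that local policies can guarantee on every digraph is exactly $1/x_M$. Taking $x=1$ and applying Lemma 1(b), the critical speed for meeting all targets is

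$$v=\frac{\kappa_0^2+o(1)}{M^2}\qquad(M\to\infty).\tag{19}$$

The policy (14) uses the full view, and we make no claim about its computational cost. SINR feedback alone attains the order in (19), by means of the safety margin of Bambos, Chen and Pottie [16] and a standard frozen-time estimate.

**Proposition 1.** *Let $v\le1/(16M^2)$ and $\beta=1/(4M)$. On every network of $\mathcal N(M;a,b)$, the iteration $p(t+1)=(1+\beta)q(t)$ started at $p(0)=p^*(0)$ meets all targets at all frames, with $p(t)\le3p^*(t)$.*

*Proof:* Let $A=C(t)W(t)$. Since $\sum_n(n+1)A^n\mathbf 1=\sum_nA^nz^*(t)\le Mz^*(t)$, we have

$$z^*(t+1)\ge\sum_n(1-vn)A^n\mathbf 1\ge z^*(t)-\tfrac1{16}\mathbf 1.$$

Also $(1+\beta)e^v\le e^{5/(16M)}\le1+3/(8M)$.

We prove by induction that $z(t)\le2z^*(t)$ and $q(t)\le p(t)$. Both hold at $t=0$. For the first,

$$z(t+1)\le\mathbf 1+2\Big(1+\frac3{8M}\Big)(z^*(t)-\mathbf 1)\le2z^*(t)-\tfrac14\mathbf 1\le2z^*(t+1).$$

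For the second, the induction hypothesis gives $p(t+1)\le(1+\beta)p(t)$ and $z(t)\le2M\mathbf 1$. Therefore

$$q(t+1)\le e^v\Big(1+\beta-\frac\beta{2M}\Big)q(t)\le e^v\Big(1-\frac1{10M^2}\Big)p(t+1)\le p(t+1).$$

Finally, $p(t+1)\le2\cdot\frac{11}8\cdot\frac{16}{15}\,p^*(t+1)\le3p^*(t+1)$. ■

## IV. Numerical Results

The table evaluates the series (5) for static cross gains ($b=0$) and drifting targets. The entries are rounded values of the formulas and involve no simulation.

| Drift per frame | Critical noise rise for meeting all targets, $H_0(1)$ | Critical noise rise for stability of (FMd), $H(1,1)$ |
|---|---|---|
| 1 dB | 2.35 (3.7 dB) | 3.93 (5.9 dB) |
| 0.1 dB | 6.69 (8.3 dB) | 10.95 (10.4 dB) |

For example, a drift of 0.1 dB per frame can make (FMd) diverge in a network whose optimal powers never raise the noise floor by more than 10.5 dB.

## V. Conclusions

The no-regret property of FM holds at every speed of variation. Worst-case guarantees on the power used by FM, and on the SINR achievable by local policies, hold only up to a speed of order $M^{-2}$. We determined the thresholds exactly for discrete-time FM and for deterministic local policies. For continuous-time FM we determined the leading constant as $M\to\infty$.

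The cases of equality and the exact continuous-time threshold at finite $M$ remain open. Our extremal networks have one-directional interference, so reciprocal or geometrically constrained networks may tolerate faster variation. It is also open whether SINR feedback alone can attain the constant in (19).
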